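\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Last iterate convergence in no-swap-regret learning:\\ general-sum games with a unique correlated equilibrium}
\author{Claude}
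\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimistic no-regret algorithms are known to converge in the last iterate in zero-sum games and in several related classes. The time averages of no-swap-regret algorithms converge in every game with a unique correlated equilibrium. These games form an open set, which reaches far from the zero-sum ones. We show that in all of them the last iterate converges too, for an existing algorithm: the Blum--Mansour reduction applied to Optimistic Multiplicative Weights Update (OMWU). Convergence is global and the swap regret stays bounded, both for small constant stepsizes and for an adaptive stepsize that needs no knowledge of the game. In contrast, OMWU itself, and Optimistic Follow-the-Regularized-Leader with any smooth regularizers, fails on an open subset of these games for all constant stepsizes. Our analysis of the convergence rate builds on the factorization of the Jacobian of OMWU used by Lei, Nagarajan, Panageas and Wang \cite{LNPW}. The Blum--Mansour reduction adds one factor to it, and linear programming duality supplies a value of that factor which takes over the role of convex-concavity.
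\end{abstract}

\section{Introduction}
In a finite game with $N$ players, player $p$ picks an action $s_p\in[n_p]$ and receives the payoff $u_p(s)\in[0,1]$. A distribution $\mu$ on action profiles is a \textit{correlated equilibrium} if
\begin{equation}\label{eq:CE}
G_{p,ij}(\mu):=\sum_{s:\,s_p=i}\mu(s)\big(u_p(j,s_{-p})-u_p(s)\big)\le 0\qquad\text{for all $p$ and all $i,j\in[n_p]$}.
\end{equation}
Every Nash equilibrium, viewed as a product distribution, satisfies \eqref{eq:CE}. So if \eqref{eq:CE} has exactly one solution, that solution is the unique Nash equilibrium of the game.

The games with this property include the zero-sum games with a unique equilibrium \cite{F90} and the games solvable by iterated strict dominance. They also include games such as rock-paper-scissors in which a win pays $3$ and a loss costs $1$.\footnote{Payoffs in examples can be shifted and scaled into $[0,1]$ without affecting any claim.} Viossat \cite{V08} proved that, for fixed action sets, the games with a unique correlated equilibrium form an \textit{open} set.

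These games are singled out by learning as well. If every player has sublinear swap regret, the empirical distribution of play approaches the set \eqref{eq:CE} \cite{FV97,HM00}. Uniqueness is therefore the condition under which low swap regret forces this time average to converge. The standard way to obtain low swap regret is the reduction of Blum and Mansour \cite{BM07}. Its combination with OMWU, which we call BM-OMWU, was introduced by Chen and Peng \cite{CP20} and has polylogarithmic swap regret in all games \cite{ADF22}.

\subsection{Time Averages and Last Iterates}
Convergence of the time average allows the strategies themselves to cycle forever. In zero-sum games, optimism removes the cycles. For OMWU this was shown in bilinear games with a unique equilibrium \cite{DP19,WLZL21}, then locally in convex-concave games \cite{LNPW}, and recently globally \cite{O26}. A linear rate in all matrix games appears in \cite{X26}. Optimistic methods also converge in variationally stable games \cite{HAM21}, in zero-sum polymatrix and strategically zero-sum games \cite{APFS22}, and in harmonic games \cite{LMP24,LBA26}. For general bimatrix games there is a local stability analysis of OMWU \cite{HS26}, and optimistic mirror descent with a Euclidean-type regularizer is known either to visit approximate Nash equilibria or to have very negative regret \cite{AFPS22}. None of these results gives convergence in the rock-paper-scissors game above. We will see that OMWU fails there.

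Much less is known about the iterates of no-swap-regret algorithms. A log-barrier variant has second-order path length $O(\log T)$ in all games \cite{AFK22}, which does not imply convergence. The closest work is by Paes Leme, Piliouras and Schneider \cite{LPS24}. They consider generic \textit{symmetric zero-sum} games and identically initialized players, and they prove that all but a vanishing fraction of the iterates are near the equilibrium. To our knowledge, last iterate convergence of BM-OMWU was not known even for zero-sum games.

Nash equilibria can be reached by protocols of other kinds, such as random search \cite{GL07} or, when payoffs are linear in the opponents' strategies, playing the running average of a simulated learner \cite{CLWZ25}. The question we address concerns regret minimizers themselves:
\begin{center}
\textit{Is there a no-regret algorithm whose last iterate converges\\ in every game with a unique correlated equilibrium?}
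\end{center}

\subsection{Main Results}
The answer is yes. In BM-OMWU, player $p$ maintains a stochastic matrix $Q_p^t$, updates each row by OMWU, and plays the stationary distribution $\x_p^t$ (see Section \ref{sec:alg}).

\begin{theorem}[Last iterate convergence of BM-OMWU]\label{thm:main}
Consider a finite game with a unique correlated equilibrium, and let $\x^*$ be its Nash equilibrium. Let all players run BM-OMWU from arbitrary positive stochastic matrices, using either
\begin{itemize}
\item[(a)] a common constant stepsize $\eta\le\eta_0$, where $\eta_0>0$ depends on the game and the initialization, or
\item[(b)] the adaptive stepsizes \eqref{eq:adaptive}.
\end{itemize}
Then $\sum_{t}\|\x^t-\x^*\|^2<\infty$, and in particular
\[\lim_{t\to\infty}\x^t=\x^*.\]
Moreover, the swap regret of every player is bounded independently of the horizon.
\end{theorem}

Rule (b) has no parameters and uses only the player's own observations. It also guarantees swap regret $O(\sqrt T)$ against arbitrary opponents.

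To describe the rate, let $S_p$ be the support of $\x_p^*$. Let $R_p^t$ be the $S_p\times S_p$ block of $Q_p^t$, with its rows normalized to sum to one. Let $\M$ be the set of tuples $(R_p)_p$ of positive stochastic $S_p\times S_p$ matrices with stationary distributions $\x_p^*$. It is an open convex subset of an affine space, and so carries a Lebesgue measure.

\begin{theorem}[Linear rate]\label{thm:rate}
For every game as above and every sufficiently small $\eta$, there is a relatively closed set $\Sigma_\eta\subset\M$ of measure zero with the following property. In case (a), $R^t$ converges to a point $R^\infty\in\M$, and unless $R^\infty\in\Sigma_\eta$ we have $\|\x^t-\x^*\|=O(\rho^t)$ for some $\rho<1$. This linear rate holds for all initializations in a nonempty open set.
\end{theorem}

The Blum--Mansour reduction cannot be replaced by a better regularizer or stepsize in Optimistic Follow-the-Regularized-Leader (OFTRL). Smooth regularizers are defined in Section \ref{sec:oftrl}. They include the entropy, which gives OMWU, and the log-barrier.

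\begin{theorem}[Failure of OFTRL]\label{thm:oftrl}
For any two smooth regularizers, there is a nonempty open set of $3\times3$ games with a unique correlated equilibrium in which, for every pair of constant stepsizes, OFTRL fails to converge from almost every initialization.
\end{theorem}

Finally, in the symmetric setting of \cite{LPS24} optimism is unnecessary. For the original algorithm of Blum and Mansour, their conclusion holds for the last iterate and beyond zero-sum games.

\begin{theorem}[Self-play without optimism]\label{thm:self}
Consider a symmetric two-player game with a unique correlated equilibrium. If both players run the Blum--Mansour algorithm with ordinary multiplicative weights, from the same positive matrix and with the same sufficiently small constant stepsize, then $\sum_t\|\x^t-\x^*\|^2<\infty$.
\end{theorem}

\subsection{Structure and Technical Overview}
\textbf{Section 2} introduces dual vectors, defines the algorithm, and states two facts about dynamical systems.

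\textbf{Section 3} proves Theorems \ref{thm:main} and \ref{thm:rate}, the latter by a spectral argument. In \cite{LNPW}, the eigenvalues $\lambda$ of the Jacobian of OMWU are obtained from the eigenvalues $\epsilon$ of a product $\eta CH$ through the relation $\lambda(\lambda-1)=\epsilon(2\lambda-1)$. Here $C$ is the positive semidefinite derivative of the softmax map and $H$ is the Jacobian of the game. Convex-concavity gives $H+H^\top\preceq0$, and Ky Fan's inequality applied to $C^{1/2}HC^{1/2}$ then gives $\mathrm{Re}\,\epsilon\le0$.

In our games $H+H^\top$ is typically indefinite. For BM-OMWU, however, the product becomes $\eta M^{-1}CH$, where $M=I-R^\top$ is \textit{part of the state of the algorithm}. The same argument now asks only for
\[M^\top H+H^\top M\preceq0\]
at some state. This is the second-order form of the inequality that defines the dual solutions of \eqref{eq:CE}, and uniqueness of the correlated equilibrium provides a dual solution whose Markov chains are ergodic. At that state the spectral argument goes through.

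To obtain global convergence, we use the divergence from the same state as a potential. The regret inequality we need is of the type in \cite{RS13,SALS15}. Its use to bound path lengths follows \cite{APFS22,AFK22}, and the adaptive stepsize is modeled on \cite{HAM21}. The additional difficulty is that a stationary distribution is not a Lipschitz function of the matrix. Ergodicity of the dual solution keeps the trajectory in a region where it is.

\textbf{Section 4} proves Theorems \ref{thm:oftrl} and \ref{thm:self}. Two routine proofs are in the Appendix.

\paragraph{Notation}
Stochastic matrices have rows that sum to one, and $Q_i$ is row $i$ written as a column vector. We put $\|Q\|^2=\sum_i\|Q_i\|_1^2$ and $K(Q,Q')=\sum_i\KL(Q_i\,\|\,Q_i')$. For tuples of matrices, both quantities are summed over the players. The payoff vector $\vv_p(\x)$ has entries $v_{p,j}(\x)=u_p(j,\x_{-p})$. The product distribution of $\x$ is $\mu_{\x}$, so that $G_{p,ij}(\mu_\x)=x_{p,i}(v_{p,j}(\x)-v_{p,i}(\x))$. We write $n=\max_pn_p$.

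\section{Preliminaries}
\subsection{Correlated Equilibria and Dual Vectors}
In this section and the next, the game has a unique correlated equilibrium $\mu^*=\mu_{\x^*}$, with support $S=\prod_pS_p$. Define
\[
\omega(\x)=\sum_p\sum_{j\notin S_p}x_{p,j},\qquad \gamma(\x)=\max_p\max_{j,k\in S_p}|v_{p,j}(\x)-v_{p,k}(\x)|.
\]

\begin{definition}[Dual vector \cite{M97}]
A tuple $\alpha=(\alpha_p)_p$ of stochastic matrices is a \emph{dual vector} if, for every mixed profile $\x$,
\[
D_\alpha(\x):=\sum_p\langle \vv_p(\x),\alpha_p^\top\x_p-\x_p\rangle=\sum_{p,i,j}\alpha_{p,ij}G_{p,ij}(\mu_\x)\ge0 .
\]
\end{definition}

Parts (i) and (ii) of the next lemma come from the theory of dual reduction \cite{HS89,M97,V08}. We prove everything in the form we need.

\begin{lemma}\label{lem:dual}
There are a dual vector $\alpha$ and constants $c,c'>0$ such that:
\begin{itemize}
\item[(i)] $\alpha_{p,ij}>0$ for all $i$ and all $j\in S_p$. Also $D_\alpha(\x)\ge c\,\omega(\x)$, and $D_\alpha(\x)=0$ when $\omega(\x)=0$.
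\item[(ii)] If $i\in S_p$ and $j\notin S_p$, then $\alpha_{p,ij}=0$ and $v_{p,j}(\x^*)<v_{p,i}(\x^*)$.
\item[(iii)] $\|\x-\x^*\|\le c'(\omega(\x)+\gamma(\x))$ for all $\x$.
\item[(iv)] $\alpha_p^\top\x_p^*=\x_p^*$ for all $p$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Consider the matrix game in which the minimizer picks a profile $s$, the maximizer picks a triple $(p,i,j)$, and the payoff is $G_{p,ij}$ of the point mass at $s$. Its value is zero, because $\mu^*$ concedes at most zero and a triple with $i=j$ secures zero. The only optimal strategy of the minimizer is $\mu^*$. By strict complementarity \cite{GT56}, a matrix game has a pair of optimal strategies in which the actions played are exactly the best responses. Hence the maximizer has an optimal strategy $\beta$ such that
\begin{equation}\label{eq:strict}
\beta_{p,ij}>0\iff G_{p,ij}(\mu^*)=0,
\end{equation}
and whose payoff is zero against $s\in S$ and positive against $s\notin S$. Put $\alpha_{p,ij}=\beta_{p,ij}$ for $j\ne i$ and $\alpha_{p,ii}=1-\sum_{j\neq i}\beta_{p,ij}\ge\beta_{p,ii}>0$. Then $D_\alpha(\x)$ is the payoff of $\beta$ against $\mu_\x$. The mass of $\mu_\x$ outside $S$ lies between $\omega(\x)/N$ and $\omega(\x)$, and $G_{p,ij}(\mu^*)=0$ whenever $j\in S_p$. This proves (i).

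(ii) Let $\y_p$ be a stationary distribution of $\alpha_p$. Then $D_\alpha(\y)=0$, so $\omega(\y)=0$. By (i), $y_{p,i}>0$ for $i\in S_p$. Stationarity now forces $\alpha_{p,ij}=0$ for $i\in S_p$ and $j\notin S_p$, and \eqref{eq:strict} gives the strict inequality.

(iii) Consider the linear map that sends a signed measure $\nu$ to its total mass, its values outside $S$, and the numbers $G_{p,ij}(\nu)$ with $i,j\in S_p$. Let $\nu$ be in its kernel. For small $\tau>0$, the measure $\mu^*+\tau\nu$ is a distribution supported on $S$. It satisfies \eqref{eq:CE} with equality if $i\notin S_p$ or $i,j\in S_p$, and strictly in the remaining case by (ii). Uniqueness gives $\nu=0$, so the map is injective. Apply it to $\nu=\mu_\x-\mu^*$ and take marginals.

(iv) Let $i\in S_p$. In $D_\alpha(i,\y_{-p})=0$, the terms of the players other than $p$ vanish by stationarity. Thus $v_{p,i}(\y)=\sum_{j\in S_p}\alpha_{p,ij}v_{p,j}(\y)$. The weights are positive, so $\vv_p(\y)$ is constant on $S_p$. Hence $\gamma(\y)=0$, and $\y=\x^*$ by (iii).
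\end{proof}

We fix this $\alpha$ until the end of Section 3.

\subsection{The Blum--Mansour Reduction with Optimistic Multiplicative Weights}\label{sec:alg}
Player $p$ starts from a positive stochastic matrix $Q_p^1$. In round $t$ she plays the unique distribution $\x_p^t$ with $(Q_p^t)^\top\x_p^t=\x_p^t$. She observes $\vv_p(\x^t)$ and credits row $i$ with the payoff vector $\g_{p,i}^t=x_{p,i}^t\vv_p(\x^t)$. With $\g^0=\mathbf 0$, the rows are
\begin{equation}\label{eq:alg}
Q_{p,ij}^{t}\propto Q^1_{p,ij}\exp\Big(\eta_p^t\Big(\sum_{\tau<t}g^\tau_{p,ij}+g^{t-1}_{p,ij}\Big)\Big).
\end{equation}
For a constant stepsize this is the OMWU rule $Q^{t+1}_{p,ij}\propto Q^t_{p,ij}\exp(2\eta g^t_{p,ij}-\eta g^{t-1}_{p,ij})$. The adaptive stepsize is
\begin{equation}\label{eq:adaptive}
\eta_p^t=\Big(6+\sum_{\tau<t}d_p^\tau\Big)^{-1/2},\qquad d_p^t=\sum_i\|\g^t_{p,i}-\g^{t-1}_{p,i}\|_\infty^2+\|\x_p^t-\x_p^{t-1}\|_1^2,
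\end{equation}
where $\x^0=\x^1$ and sums over rounds start at $1$. We write $b_p^t=1/\eta_p^t$.

The regret against a stochastic matrix $\phi$ is $\Reg_p^T(\phi)=\sum_{t\le T}\langle\vv_p(\x^t),\phi^\top\x_p^t-\x_p^t\rangle$. The \emph{swap regret} is its maximum over $\phi$. The following inequality is proved in Appendix \ref{app:energy}.

\begin{lemma}\label{lem:energy}
For nonincreasing stepsizes, arbitrary opponents, every stochastic $\phi$ and every $T\ge0$,
\[
\Reg_p^T(\phi)+b_p^{T+1}K(\phi,Q_p^{T+1})+\frac14\sum_{t\le T}b_p^t\|Q_p^{t+1}-Q_p^t\|^2\le b_p^{T+1}K(\phi,Q_p^1)+1+\sum_{t\le T}\eta_p^td_p^t .
\]
\end{lemma}

Since $d_p^t\le6$, rule \eqref{eq:adaptive} satisfies $\eta_p^t\le(\sum_{\tau\le t}d_p^\tau)^{-1/2}$. Therefore
\begin{equation}\label{eq:sqrt}
\sum_{t\le T}\eta_p^td_p^t\le2b_p^{T+1}\le2\sqrt{6T+6},
\end{equation}
which gives the $O(\sqrt T)$ guarantee stated in the Introduction.

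\subsection{Facts from Dynamical Systems}
The first fact is a form of a classical theorem of Perron, and we prove it in Appendix \ref{app:perron}. The second is a consequence of the center-stable manifold theorem.

\begin{proposition}\label{prop:perron}
Let $J$ be a matrix with no eigenvalue of modulus one, and let $0<\theta<1$. If $\w^t\to\mathbf 0$ and $\w^{t+1}=J\w^t+o(\|\w^t\|)+O(\theta^t)$, then $\w^t=O(\rho^t)$ for some $\rho<1$.
\end{proposition}

\begin{proposition}[\cite{LPP19}]\label{prop:unstable}
Let $F:\mathbb R^k\to\mathbb R^k$ be continuously differentiable with an everywhere invertible Jacobian. If the Jacobian at a fixed point has an eigenvalue of modulus greater than one, then the points whose orbits converge to that fixed point form a set of measure zero.
\end{proposition}

\section{Last iterate convergence of BM-OMWU}
\subsection{Global Analysis}
We first show that stationary distributions are well behaved within bounded divergence of $\alpha$. Let $a>0$ be the least of the entries $\alpha_{p,ij}$ with $j\in S_p$, and put $\delta(E)=\exp(-(E+\ln n)/a)$.

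\begin{lemma}\label{lem:lip}
Let $Q,Q'$ be stochastic $n_p\times n_p$ matrices with stationary distributions $\y,\y'$.
\begin{itemize}
\item[(i)] If $K(\alpha_p,Q)\le E$, then $Q_{ij}\ge\delta(E)$ for all $i$ and all $j\in S_p$.
\item[(ii)] If all entries of some column of $Q$ are at least $\delta>0$, then $\|\y-\y'\|_1\le\|Q-Q'\|/\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), $a\ln(1/Q_{ij})\le\sum_k\alpha_{p,ik}\ln(1/Q_{ik})\le E+\ln n$. For (ii), write
\begin{equation}\label{eq:stat}
\y'-\y=Q^\top(\y'-\y)+(Q'-Q)^\top\y'.
\end{equation}
Subtracting $\delta$ from the given column leaves a nonnegative matrix with row sums $1-\delta$. This does not change the first term, because the entries of $\y'-\y$ sum to zero. So the first term has $\ell_1$ norm at most $(1-\delta)\|\y'-\y\|_1$, and the second at most $\|Q'-Q\|$.
\end{proof}

Part (ii) assumes nothing about $Q'$, which allows us to use it in an induction over time. Write $K_t=K(\alpha,Q^t)$.

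\begin{lemma}[Bounded potential]\label{lem:bounded}
Let $\eta_0=\delta(K_1+1)/(4N)$. In both cases of Theorem \ref{thm:main}, the sequences $K_t$ and $b_p^t$ are bounded, and
\[
\sum_t\omega(\x^t)<\infty,\qquad\sum_t\|Q^{t+1}-Q^t\|^2<\infty,\qquad\sum_td_p^t<\infty .
\]
\end{lemma}
\begin{proof}
Let $X_T=\sum_{t\le T}\sum_q\|\x_q^{t+1}-\x_q^t\|_1^2$. For $t\ge2$,
\[
\sum_i\|\g_{p,i}^t-\g_{p,i}^{t-1}\|_\infty\le\|\x_p^t-\x_p^{t-1}\|_1+\|\vv_p(\x^t)-\vv_p(\x^{t-1})\|_\infty\le\sum_q\|\x_q^t-\x_q^{t-1}\|_1 .
\]
Together with $d_p^1\le1$, this gives
\begin{equation}\label{eq:dX}
\sum_{t\le T}d_p^t\le1+2NX_T .
\end{equation}
Apply Lemma \ref{lem:energy} with $\phi=\alpha_p$ and add over the players. The regrets add up to $\sum_{t\le T}D_\alpha(\x^t)$, so Lemma \ref{lem:dual}(i) yields
\begin{multline}\label{eq:master}
c\sum_{t\le T}\omega(\x^t)+\sum_pb_p^{T+1}K(\alpha_p,Q_p^{T+1})+\frac14\sum_p\sum_{t\le T}b_p^t\|Q_p^{t+1}-Q_p^t\|^2\\
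\le\sum_pb_p^{T+1}K(\alpha_p,Q_p^1)+N+\sum_p\sum_{t\le T}\eta_p^td_p^t .
\end{multline}

\emph{Constant stepsize.} Let $\delta=\delta(K_1+1)$, and suppose that $K_t\le K_1+1$ for all $t\le T$. By Lemma \ref{lem:lip}, $X_T\le\delta^{-2}\sum_{t\le T}\|Q^{t+1}-Q^t\|^2$. By \eqref{eq:dX} and $\eta\le\delta/(4N)$, the last sum in \eqref{eq:master} is at most $N+\frac1{8\eta}\sum_{t\le T}\|Q^{t+1}-Q^t\|^2$. Hence
\[
c\eta\sum_{t\le T}\omega(\x^t)+K_{T+1}+\frac18\sum_{t\le T}\|Q^{t+1}-Q^t\|^2\le K_1+2N\eta\le K_1+1 .
\]
By induction, this holds for all $T$.

\emph{Adaptive stepsizes.} Let $\bar b^t=\max_pb_p^t$ and $E=K_1+3N$, and note that $b_p^t\ge1$. By \eqref{eq:sqrt}, the right side of \eqref{eq:master} is at most $E\bar b^{T+1}$. Call a pair $(q,t)$ \emph{good} if $b_q^t\ge\bar b^t/(2N)$. For a good pair, \eqref{eq:master} with $T=t-1$ gives $K(\alpha_q,Q_q^t)\le2NE$. Let $\delta=\delta(2NE)$. By Lemma \ref{lem:lip} and \eqref{eq:master}, the good pairs contribute at most $4E\delta^{-2}\bar b^{T+1}$ to $X_T$.

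For the other pairs, fix $q$ and let $t\le T$ be the last round, if any, for which $(q,t)$ is not good. Since $d_q^\tau$ includes the movement of $\x_q$,
\[
\sum_{\tau\le t}\|\x_q^{\tau+1}-\x_q^\tau\|_1^2\le(b_q^t)^2+8\le\frac{(\bar b^{T+1})^2}{4N^2}+8 .
\]
Adding over $q$ and using \eqref{eq:dX}, we find
\[
(\bar b^{T+1})^2\le7+2NX_T\le\tfrac12(\bar b^{T+1})^2+7+16N^2+8NE\delta^{-2}\,\bar b^{T+1}.
\]
Thus $\bar b^t$ is bounded, and so is the left side of \eqref{eq:master}.

In both cases we have proved everything except the last claim. Since $K_t$ is bounded, Lemma \ref{lem:lip} shows that $X_T$ is bounded, and \eqref{eq:dX} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:energy} and \ref{lem:bounded} bound the swap regret. By Lemmas \ref{lem:lip}(i) and \ref{lem:bounded}, there is $\delta>0$ with $Q^t_{p,ij}\ge\delta$ for all $t$, $i$ and $j\in S_p$. By stationarity, $x^t_{p,j}\ge\delta$ for $j\in S_p$.

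Fix $p$ and $i,j,k\in S_p$, and drop the index $p$. The sequence $r^t=\ln(Q^t_{ij}/Q^t_{ik})-\ln(Q^1_{ij}/Q^1_{ik})$ is bounded and has square-summable increments. By \eqref{eq:alg},
\[
b^{t+1}(r^{t+1}-r^t)+(b^{t+1}-b^t)r^t=(g^t_{ij}-g^t_{ik})+(g^t_{ij}-g^{t-1}_{ij})-(g^t_{ik}-g^{t-1}_{ik}).
\]
The left side is square-summable because $b^t$ is bounded and nondecreasing. The last two terms on the right are square-summable because $\sum_td^t<\infty$. Hence so is $g^t_{ij}-g^t_{ik}=x_i^t(v_j(\x^t)-v_k(\x^t))$. As $x_i^t\ge\delta$, we get $\sum_t\gamma(\x^t)^2<\infty$. Since also $\sum_t\omega(\x^t)<\infty$, Lemma \ref{lem:dual}(iii) gives $\sum_t\|\x^t-\x^*\|^2<\infty$.
\end{proof}

\begin{remark}
Only the last step used more than part (i) of Lemma \ref{lem:dual}. In any game that has a dual vector with all entries positive, we may take $S_p=[n_p]$ and conclude that the Nash gaps of the iterates are square-summable. This covers harmonic games, in which $\sum_{p,j}m_{p,j}(u_p(j,s_{-p})-u_p(s))=0$ for some positive weights $m_{p,j}$ and all $s$. There one takes $\alpha_{p,ij}=\tau m_{p,j}$ for $j\ne i$, with $\tau>0$ small.
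\end{remark}

\subsection{The Dynamical System near Equilibrium}
For the rest of Section 3 the stepsize is constant. Let $\T_p$ be the space of vectors in $\mathbb R^{S_p}$ whose entries sum to zero, and let $\T=\prod_p\T_p$. Vectors on $S_p$ are padded with zeros when needed.

Restrict each $\vv_p(\x^*+\z)$ to $S_p$ and project it orthogonally on $\T_p$. This defines a map of $\z\in\T$ that vanishes at $\mathbf 0$. Its derivative there is the \emph{game Jacobian} $H:\T\to\T$. It is invertible: if $H\z=\mathbf 0$, then $\gamma(\x^*+\tau\z)=O(\tau^2)$, and Lemma \ref{lem:dual}(iii) forces $\z=\mathbf 0$.

For a probability vector $\q$, put $\Gamma(\q)=\mathrm{diag}(\q)-\q\q^\top$. For a tuple $R$ of positive stochastic $S_p\times S_p$ matrices, define operators on $\T$ by
\[
M(R)=\bigoplus_p(I-R_p^\top),\qquad C(R)=\bigoplus_p\sum_{i\in S_p}(x_{p,i}^*)^2\,\Gamma(R_{p,i}),\qquad L(R)=M(R)^{-1}C(R)H .
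\]
Positivity of $R$ makes $M(R)$ invertible and $C(R)$ positive definite on $\T$. So $L(R)$ is invertible. Let $\x_p^*+\z_p^t$ be the stationary distribution of $R_p^t$.

\begin{lemma}\label{lem:linearize}
In case (a), $R^t$ converges to some $R^\infty\in\M$. There is $\theta\in(0,1)$ such that $\x^t=\x^*+\z^t+O(\theta^t)$ and
\begin{equation}\label{eq:z}
\z^{t+1}-\z^t=\eta L(R^t)(2\z^t-\z^{t-1})+O(e_t),\qquad e_t=\|\z^t\|^2+\|\z^{t-1}\|^2+\theta^t .
\end{equation}
\end{lemma}
\begin{proof}
Let $i\in S_p$ and $j\notin S_p$. By \eqref{eq:alg}, Theorem \ref{thm:main} and Lemma \ref{lem:dual}(ii),
\[
\tfrac1t\ln(Q^t_{p,ij}/Q^t_{p,ii})\to\eta x^*_{p,i}\big(v_{p,j}(\x^*)-v_{p,i}(\x^*)\big)<0 .
\]
So these entries are $O(\theta^t)$ for some $\theta<1$. Replacing the rows $i\in S_p$ of $Q_p^t$ by those of $R_p^t$ changes the matrix by $O(\theta^t)$ and makes $\x_p^*+\z_p^t$ stationary. Lemma \ref{lem:lip}(ii) gives $\x^t=\x^*+\z^t+O(\theta^t)$. In particular $\sum_te_t<\infty$.

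The matrices $R^t$ stay in the compact convex set where all entries are at least $\delta$, and their rows obey the OMWU rule restricted to $S_p$. On $S_p$, up to a multiple of $\one$, we have $\g^t_{p,i}=x^*_{p,i}(H\z^t)_p+O(\|\z^t\|^2+\theta^t)$. The map $\y\mapsto(q_je^{y_j}/\sum_kq_ke^{y_k})_j$ ignores multiples of $\one$ and has derivative $\Gamma(\q)$ at $\mathbf 0$. Therefore
\begin{equation}\label{eq:R}
R^{t+1}_{p,i}-R^t_{p,i}=\eta\,x^*_{p,i}\,\Gamma(R^t_{p,i})\big(H(2\z^t-\z^{t-1})\big)_p+O(e_t).
\end{equation}
By \eqref{eq:stat},
\[
(I-(R_p^t)^\top)(\z_p^{t+1}-\z_p^t)=\sum_{i\in S_p}(x^*_{p,i}+z^{t+1}_{p,i})(R^{t+1}_{p,i}-R^t_{p,i}).
\]
Both $R^{t+1}-R^t$ and $\z^{t+1}$ are thus $O(\sqrt{e_t})$, so dropping $z^{t+1}_{p,i}$ costs $O(e_t)$. Substituting \eqref{eq:R} gives \eqref{eq:z}.

Since $L$ is invertible, we can eliminate $2\z^t-\z^{t-1}$ between \eqref{eq:z} and \eqref{eq:R}. The result is
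\[R^{t+1}-R^t=W(R^t)(\z^{t+1}-\z^t)+O(e_t),\]
where $W(R)$ is a linear map that depends smoothly on $R$. Also $(W(R^{t+1})-W(R^t))\z^{t+1}=O(e_t)$. Hence $R^t-W(R^t)\z^t$ has increments $O(e_t)$ and converges. As $\z^t\to\mathbf 0$, the sequence $R^t$ converges to a point of $\M$.
\end{proof}

In the lifted variable $\w^t=(\z^t,\z^{t-1})$, equation \eqref{eq:z} reads
\begin{equation}\label{eq:J}
\w^{t+1}=J(R^t)\w^t+O(e_t),\qquad J(R)=\begin{bmatrix}I+2\eta L(R)&-\eta L(R)\\ I&0\end{bmatrix}.
\end{equation}

\subsection{Spectral Analysis}
We have $\det(\lambda I-J)=\det\big(\lambda(\lambda-1)I-(2\lambda-1)\eta L\big)$. As in \cite{DP19,LNPW}, the eigenvalues of $J(R)$ are therefore the roots of
\begin{equation}\label{eq:scalar}
\lambda(\lambda-1)=\epsilon(2\lambda-1),
\end{equation}
where $\epsilon$ ranges over the eigenvalues of $\eta L(R)$. Let $R^\alpha$ be the tuple of $S_p\times S_p$ blocks of $\alpha$. By Lemma \ref{lem:dual}, $R^\alpha\in\M$.

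\begin{lemma}[Imaginary spectrum at the dual vector]\label{lem:imag}
Every eigenvalue of $L(R^\alpha)$ is nonzero and purely imaginary.
\end{lemma}
\begin{proof}
Write $M=M(R^\alpha)$ and $C=C(R^\alpha)$. For small $\z\in\T$, Lemma \ref{lem:dual} gives
\[
0=D_\alpha(\x^*+\z)=-\langle H\z,M\z\rangle+O(\|\z\|^3).
\]
So $\langle H\z,M\z\rangle$ vanishes identically, which means that $HM^{-1}$ is skew-symmetric. The operator $L=M^{-1}CH$ is similar to $CHM^{-1}$, and hence to the skew-symmetric operator $C^{1/2}HM^{-1}C^{1/2}$. We already know that it is invertible.
\end{proof}

\begin{lemma}\label{lem:roots}
\begin{itemize}
\item[(i)] If $\epsilon$ is purely imaginary and $0<|\epsilon|\le\frac12$, both roots of \eqref{eq:scalar} satisfy $|\lambda|<1$.
\item[(ii)] If $\mathrm{Re}\,\epsilon>\frac29|\mathrm{Im}\,\epsilon|$, some root satisfies $|\lambda|>1$.
\end{itemize}
\end{lemma}
\begin{proof}
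(i) The roots are $\lambda=\frac12+\epsilon\pm\sqrt{1/4-|\epsilon|^2}$, and $|\lambda|^2=\frac12\pm\sqrt{1/4-|\epsilon|^2}<1$.

(ii) Suppose that $\mathrm{Re}\,\epsilon>0$ and that $\lambda=e^{\ii\varphi}$ is a root, with $|\varphi|\le\pi$. Then $\varphi\neq0$ and
\[
\frac1\epsilon=\frac1\lambda+\frac1{\lambda-1}=\cos\varphi-\frac12-\ii\Big(\sin\varphi+\frac12\cot\frac\varphi2\Big).
\]
Hence $|\varphi|<\pi/3$. With $\tau=\tan(|\varphi|/2)$, the real part is $(1-3\tau^2)/(2+2\tau^2)$, and the imaginary part has modulus at least $1/(2\tau)$. So $\mathrm{Re}\,\epsilon/|\mathrm{Im}\,\epsilon|\le\tau(1-3\tau^2)\le2/9$. It follows that no root meets the unit circle while $\epsilon$ stays in the connected sector of (ii). The number of roots outside the circle is thus constant on the sector. At $\epsilon=1$, one root is $(3+\sqrt5)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
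Take $\eta$ so small that $\eta L(R^\alpha)$ has spectral radius at most $\frac12$. By Lemmas \ref{lem:imag} and \ref{lem:roots}(i), $J(R^\alpha)$ has spectral radius less than one.

Let $\Sigma_\eta$ be the set of $R\in\M$ for which $J(R)$ has an eigenvalue of modulus one. It is relatively closed, and it is empty if $\T=\{\mathbf 0\}$. Since $J$ is real, the rational function $\det(I-J(R)\otimes J(R))$ vanishes on $\Sigma_\eta$. It does not vanish at $R^\alpha$, so $\Sigma_\eta$ has measure zero. If $R^\infty\notin\Sigma_\eta$, then Proposition \ref{prop:perron} applies to \eqref{eq:J} with the matrix $J(R^\infty)$. With Lemma \ref{lem:linearize}, this gives the linear rate.

For the last claim, let $\kappa=\|Q^1-\alpha\|$, and suppose that $Q^1,\dots,Q^T$ lie in a small neighborhood $U$ of $\alpha$. By Lemmas \ref{lem:lip}(ii) and \ref{lem:dual}(iv), the profiles $\x^1,\dots,\x^T$ are close to $\x^*$. For $i\in S_p$ and $j\notin S_p$, the differences $g^t_{p,ij}-g^t_{p,ii}$ are then below a negative constant. So $Q^t_{p,ij}=O(\kappa\theta^t)$ for $t\le T+1$, with a fixed $\theta<1$. The derivation of \eqref{eq:R} and \eqref{eq:J} now holds for $1\le t\le T$, with $\z^0=\mathbf 0$, with $\kappa\theta^t$ in place of $\theta^t$, and with constants independent of $\kappa$ and $T$.

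Choose a norm in which $J(R^\alpha)$ is a contraction. If $U$ is small enough, then
\[\|\w^{t+1}\|\le\rho\|\w^t\|+O(\kappa\theta^t)\]
for some $\rho\in(\theta,1)$. Since $\w^1=O(\kappa)$, we get $\w^t=O(\kappa\rho^t)$, and by \eqref{eq:R} the total movement of $R^t$ is $O(\kappa)$. The rows $i\notin S_p$ receive payoffs $O(\kappa\theta^t)$, so they also move by $O(\kappa)$ in total. Hence $\|Q^{T+1}-\alpha\|=O(\kappa)$. For small $\kappa$, induction shows that the trajectory never leaves $U$, and $\|\x^t-\x^*\|=O(\rho^t)$.
\end{proof}

\section{Comparison with other dynamics}
\subsection{Optimism without the Reduction}\label{sec:oftrl}
Consider two players with three actions each. Let $\T_0\subset\mathbb R^3$ be the plane orthogonal to $\one$, and let $\Pi$ be the orthogonal projection on it. We call a convex regularizer $h_p$ \emph{smooth} if its choice map
\[\chi_p(\y)=\arg\max_{\q}\{\langle\y,\q\rangle-h_p(\q)\}\]
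is a $C^1$ diffeomorphism from $\T_0$ onto the interior of the simplex. The derivative of $\chi_p$ is the Hessian of the convex conjugate of $h_p$, so it is symmetric and positive definite on $\T_0$. OFTRL is the iteration
\begin{equation}\label{eq:oftrl}
\x_p^t=\chi_p(\y_p^t),\qquad\y_p^{t+1}=\y_p^t+\eta_p\Pi\big(2\vv_p(\x^t)-\vv_p(\x^{t-1})\big),
\end{equation}
initialized by a pair $(\x^0,\x^1)$ of interior profiles.

\begin{proof}[Proof of Theorem \ref{thm:oftrl}]
Let $P_p$ be the derivative of $\chi_p$ at the preimage of the uniform distribution. Let $Z$ be a cyclic permutation matrix, and put
\[
\Omega=\frac1{17}\Big(15\,\Pi+\frac8{\sqrt3}(Z-Z^\top)\Big),\qquad A=P_1^{-1/2}P_2^{-1/2},\qquad B=-A^\top\Omega ,
\]
where operators on $\T_0$ are extended by zero on $\one$. On $\T_0$, the matrix $\Omega$ is a rotation with eigenvalues $(15\pm8\ii)/17$. Consider the game with $\vv_1(\x)=A\x_2$ and $\vv_2(\x)=B\x_1$.

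\emph{The correlated equilibrium is unique.} The matrices $\alpha_1=I-\Omega^\top$ and $\alpha_2=I-\Pi$ are stochastic, and they are positive because $8/\sqrt3<5$. They satisfy
\[D_\alpha(\x)=-\langle A\x_2,\Omega\x_1\rangle-\langle B\x_1,\x_2\rangle=0.\]
By linearity, $\sum\alpha_{p,ij}G_{p,ij}(\mu)=0$ for every $\mu$. A correlated equilibrium therefore satisfies all of \eqref{eq:CE} with equality. As $A$ and $B$ are invertible on $\T_0$, each of its rows and columns is constant. So it is uniform.

\emph{The equilibrium is unstable.} At the equilibrium, the Jacobian of the map $(\y^t,\y^{t-1})\mapsto(\y^{t+1},\y^t)$ has the form \eqref{eq:J}, with $\eta L$ replaced by
\[
\begin{bmatrix}0&\eta_1AP_2\\ \eta_2BP_1&0\end{bmatrix}.
\]
The eigenvalues of this matrix are the square roots of those of $\eta_1\eta_2P_1AP_2B=-\eta_1\eta_2\Omega$. One of them is $\epsilon=\sqrt{\eta_1\eta_2/17}\,(1+4\ii)$. It lies in the sector of Lemma \ref{lem:roots}(ii) whatever the stepsizes are.

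\emph{Nearby games.} In all nearby games the correlated equilibrium is still unique \cite{V08}. The payoff matrices still induce invertible maps on $\T_0$, so the interior equilibrium persists and moves continuously. The argument of $\epsilon$ varies continuously with the game and does not depend on the stepsizes, so $\epsilon$ stays in the sector. The derivative of $\y^{t+1}$ with respect to $\y^{t-1}$ is invertible everywhere, and hence so is the Jacobian of the lifted map. By Proposition \ref{prop:unstable}, almost no trajectory converges to the equilibrium.

Finally, no other limit is possible. If $\x^t\to\bar\x$, then $\y_p^t/t\to\eta_p\Pi\vv_p(\bar\x)$. For every interior $\q$ we have $\langle\y_p^t,\x_p^t-\q\rangle\ge\inf h_p-h_p(\q)$. Dividing by $t$ shows that $\bar\x$ is a Nash equilibrium.
\end{proof}

\begin{remark}[Rock-paper-scissors]
Let a win pay $3$, a tie $0$ and a loss $-1$. Let $\alpha_p$ switch with probability $1/5$ to the action that beats the current one, and with probability $3/5$ to the action that it beats. Then $D_\alpha$ vanishes identically, and the argument above shows that the correlated equilibrium is unique. For OMWU we have $P_p=\frac13I$, and one eigenvalue is $\epsilon=\frac13\sqrt{\eta_1\eta_2}\,(1+2\sqrt3\,\ii)$, which lies in the sector. So OMWU fails in this game for all constant stepsizes, while BM-OMWU converges by Theorem \ref{thm:main}.
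\end{remark}

\subsection{The Reduction without Optimism}
The original algorithm of \cite{BM07} uses the update $Q^{t+1}_{ij}\propto Q^t_{ij}\exp(\eta g^t_{ij})$. In a symmetric game, two identically initialized players always play the same strategy, so we drop the player index. We use the observation of \cite{LPS24} that the empirical joint distribution then controls the second moments of the iterates.

\begin{proof}[Proof of Theorem \ref{thm:self}]
The equilibrium is symmetric because it is unique. Let $\x^*$ be the common strategy, $S$ its support and $v^*$ its payoff. Put
\[F(\x)=\sum_{j\notin S}x_j+n\|\x-\x^*\|_2^2 ,\]
and let $\mathrm{SR}_T$ be the swap regret after $T$ rounds.

For $\eta\le1$ and a random variable $Y\in[0,1]$, we have $\ln\mathbb Ee^{\eta Y}\le\eta\,\mathbb EY+\eta^2\,\mathrm{Var}\,Y$. Telescoping $\ln Q^t_{ij}$ and adding over the rows gives
\[
\mathrm{SR}_T\le\frac{c_0}\eta+\eta\sum_{t\le T}\sum_i(x_i^t)^2\,\mathrm{Var}_{j\sim Q_i^t}\big(v_j(\x^t)\big),\qquad c_0=\sum_i\max_j\ln\frac1{Q^1_{ij}} .
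\]
By stationarity, the inner sum is at most
\[\sum_{i,j}x_i^tQ_{ij}^t(v_j(\x^t)-v^*)^2=\sum_jx_j^t(v_j(\x^t)-v^*)^2\le F(\x^t),\]
where we used $|v_j(\x)-v^*|\le\|\x-\x^*\|_1$ for $j\in S$.

The distribution $\bar\mu=\frac1T\sum_{t\le T}\x^t(\x^t)^\top$ violates each constraint of \eqref{eq:CE} by at most $\mathrm{SR}_T/T$. By Hoffman's bound \cite{H52}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. So $\|\bar\mu-\x^*(\x^*)^\top\|=O(\mathrm{SR}_T/T)$. On the simplex, $F(\x)$ is a linear function of $\x\x^\top$, and $F(\x^*)=0$. Hence, for a constant $c_1$ that depends only on the game,
\[
\sum_{t\le T}F(\x^t)\le c_1\mathrm{SR}_T\le\frac{c_0c_1}\eta+c_1\eta\sum_{t\le T}F(\x^t).
\]
For $\eta<\min(1,1/c_1)$, the sum is bounded independently of $T$.
\end{proof}

\section{Conclusion}
We proved that BM-OMWU converges in the last iterate in every finite game with a unique correlated equilibrium, and that OFTRL with constant stepsizes does not, whichever smooth regularizers it uses. Near the equilibrium, the difference comes from the factor $I-R^\top$ in the Jacobian, which lets a dual vector play the role that convex-concavity plays in \cite{LNPW}.

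Two quantitative questions remain. We have not shown that almost every initialization avoids the exceptional set of Theorem \ref{thm:rate}. Also, our constant stepsize depends on the game and can be exponentially small, and we do not know whether a constant stepsize that depends only on $N$ and $n$ suffices.

\begin{thebibliography}{99}\small
\bibitem{ADF22} I. Anagnostides, C. Daskalakis, G. Farina, M. Fishelson, N. Golowich, and T. Sandholm. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. In \emph{STOC}, 2022.
\bibitem{AFK22} I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, and T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. In \emph{NeurIPS}, 2022.
\bibitem{AFPS22} I. Anagnostides, G. Farina, I. Panageas, and T. Sandholm. Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games. In \emph{NeurIPS}, 2022.
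\bibitem{APFS22} I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm. On last-iterate convergence beyond zero-sum games. In \emph{ICML}, 2022.
\bibitem{BM07} A. Blum and Y. Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.
\bibitem{CLWZ25} Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. Preprint, 2025.
\bibitem{CP20} X. Chen and B. Peng. Hedging in games: faster convergence of external and swap regrets. In \emph{NeurIPS}, 2020.
\bibitem{DP19} C. Daskalakis and I. Panageas. Last-iterate convergence: zero-sum games and constrained min-max optimization. In \emph{ITCS}, 2019.
\bibitem{F90} F. Forges. Correlated equilibrium in two-person zero-sum games. \emph{Econometrica}, 58, 1990.
\bibitem{FV97} D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior}, 21, 1997.
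\bibitem{GL07} F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. \emph{Games and Economic Behavior}, 60, 2007.
\bibitem{GT56} A. J. Goldman and A. W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.
\bibitem{HS26} H. Hadiji and S. Sachs. Stability and convergence of optimistic exponential weights with asymmetric step sizes in bimatrix games. arXiv:2607.07517, 2026.
\bibitem{HM00} S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68, 2000.
\bibitem{HS89} S. Hart and D. Schmeidler. Existence of correlated equilibria. \emph{Mathematics of Operations Research}, 14, 1989.
\bibitem{H52} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.
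\bibitem{HAM21} Y.-G. Hsieh, K. Antonakopoulos, and P. Mertikopoulos. Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium. In \emph{COLT}, 2021.
\bibitem{LBA26} J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono, and J. Ziani. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560, 2026.
\bibitem{LPP19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176, 2019.
\bibitem{LMP24} D. Legacci, P. Mertikopoulos, C. Papadimitriou, G. Piliouras, and B. Pradelski. No-regret learning in harmonic games: extrapolation in the face of conflicting interests. In \emph{NeurIPS}, 2024.
\bibitem{LNPW} Q. Lei, S. G. Nagarajan, I. Panageas, and X. Wang. Last iterate convergence in no-regret learning: constrained min-max optimization for convex-concave landscapes. arXiv:2002.06768, 2020.
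\bibitem{M97} R. B. Myerson. Dual reduction and elementary games. \emph{Games and Economic Behavior}, 21, 1997.
\bibitem{X26} Optimistic multiplicative weights in zero-sum games: linear convergence and sharp optimism thresholds. arXiv:2612.48891.
\bibitem{O26} F. Orabona. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773, 2026.
\bibitem{LPS24} R. Paes Leme, G. Piliouras, and J. Schneider. Convergence of no-swap-regret dynamics in self-play. In \emph{NeurIPS}, 2024.
\bibitem{RS13} A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NIPS}, 2013.
\bibitem{SALS15} V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire. Fast convergence of regularized learning in games. In \emph{NIPS}, 2015.
\bibitem{V08} Y. Viossat. Is having a unique equilibrium robust? \emph{Journal of Mathematical Economics}, 44, 2008.
\bibitem{WLZL21} C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. In \emph{ICLR}, 2021.
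\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:energy}}\label{app:energy}
Fix a player and a row $i$, and write $\q^t=Q^t_{p,i}$, $\g^t=\g^t_{p,i}$ and $b^t=b_p^t$. Define
\[
\Phi_t(\q)=\Big\langle\sum_{\tau<t}\g^\tau+\g^{t-1},\q\Big\rangle-b^t\,\KL(\q\,\|\,\q^1).
\]
By \eqref{eq:alg}, $\Phi_t(\q)=\Phi_t(\q^t)-b^t\,\KL(\q\,\|\,\q^t)$ for every distribution $\q$, and $\Phi_1(\q^1)=0$. Since $b^{t+1}\ge b^t$,
\[
\Phi_{t+1}(\q^{t+1})\le\Phi_t(\q^t)-b^t\,\KL(\q^{t+1}\|\,\q^t)+\langle2\g^t-\g^{t-1},\q^{t+1}\rangle .
\]
The last term equals
\[
\langle\g^t,\q^t\rangle+\langle\g^t-\g^{t-1},\q^{t+1}-\q^t\rangle+\langle\g^t,\q^{t+1}\rangle-\langle\g^{t-1},\q^t\rangle .
\]
By the inequalities of Young and Pinsker,
\[
\langle\g^t-\g^{t-1},\q^{t+1}-\q^t\rangle-b^t\,\KL(\q^{t+1}\|\,\q^t)\le\eta_p^t\|\g^t-\g^{t-1}\|_\infty^2-\frac{b^t}4\|\q^{t+1}-\q^t\|_1^2 .
\]
Sum over $t\le T$ and use $\Phi_{T+1}(\q^{T+1})=\Phi_{T+1}(\phi_i)+b^{T+1}\KL(\phi_i\,\|\,\q^{T+1})$. This gives
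\begin{multline*}
\sum_{t\le T}\langle\g^t,\phi_i-\q^t\rangle+b^{T+1}\KL(\phi_i\,\|\,\q^{T+1})+\frac14\sum_{t\le T}b^t\|\q^{t+1}-\q^t\|_1^2\\
\le b^{T+1}\KL(\phi_i\,\|\,\q^1)+\langle\g^T,\q^{T+1}-\phi_i\rangle+\sum_{t\le T}\eta_p^t\|\g^t-\g^{t-1}\|_\infty^2 .
\end{multline*}
Now add over the rows. The middle term on the right is at most $x_{p,i}^T$, so these terms total at most $1$. Since $(Q_p^t)^\top\x_p^t=\x_p^t$, the first terms on the left total $\Reg_p^T(\phi)$. \qed

\section{Proof of Proposition \ref{prop:perron}}\label{app:perron}
Write $\w=\w_-+\w_+$ along the invariant subspaces of $J$ for the eigenvalues inside and outside the unit circle. Choose $\sigma\in(\theta,1)$ and norms on these subspaces such that $\|J\w_-\|\le\sigma\|\w_-\|$ and $\|J\w_+\|\ge\sigma^{-1}\|\w_+\|$. Put $A_t=\|\w_-^t\|+\sigma^t>0$ and $B_t=\|\w_+^t\|$. Then
\[
A_{t+1}\le\sigma A_t+o(A_t+B_t),\qquad B_{t+1}\ge\sigma^{-1}B_t-o(A_t+B_t).
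\]
If $B_t\ge A_t$ for some sufficiently large $t$, then $B_{t+1}\ge B_t\ge A_{t+1}$. By induction, $B_t$ would be positive and nondecreasing from then on, contradicting $\w^t\to\mathbf 0$. So $B_t<A_t$ for all large $t$, and $A_{t+1}\le(\sigma+o(1))A_t$. The claim follows for any $\rho\in(\sigma,1)$. \qed

\end{document}
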